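# A CONVERSE TO STRASSER'S THEOREM: MAXIMUM LIKELIHOOD AND BAYES CONSISTENCY ON OPEN SETS OF SAMPLING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Strasser (1981) showed, under regularity conditions, that consistency of approximate maximum likelihood estimates implies consistency of Bayes estimates. At a single sampling distribution the converse is false. We prove that it holds on every setwise open set of sampling distributions, for instance on an arbitrarily small weak neighbourhood of a member of the model. The observations are independent and identically distributed in a standard Borel space. Strong consistency is required in all closed submodels on which the Kullback–Leibler contrast is finite and has a well-separated minimum. In this sense three properties are equivalent: consistency of the posterior for all priors with Kullback–Leibler support at the minimum, consistency of maximum likelihood where the likelihood is separable, and Wald's finite majorization condition up to scale factors. No compactness, continuity or boundedness is assumed. The sampling distributions constructed in the proof may be singular, and the equivalence fails for neighbourhoods in variational distance.

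*AMS subject classifications.* 62F12, 62F15, 62G20.

*Key words and phrases.* Maximum likelihood, posterior consistency, misspecified models, Wald's condition.

## 1. Introduction

Let $(X,\mathscr A)$ be a sample space and let $h_\theta$, $\theta\in\Theta$, be densities of probability measures $P_\theta$ with respect to a σ-finite measure $\mu$. The observations are independent with a common distribution $Q$, which need not be one of the $P_\theta$.

Wald (1949) proved consistency of maximum likelihood estimates by covering the parameters away from the true one with finitely many sets, on each of which the log-likelihood ratio has a majorant with negative expectation. Huber (1967) allowed $Q$ to lie outside the model and admitted scale factors depending on the parameter; see also Dudley (1998). Perlman (1972) found a criterion which is necessary as well as sufficient for consistency of all approximate maximum likelihood (AML) estimates. It involves suprema of the likelihood for samples of every size. From this criterion Strasser (1981) deduced that consistency of AML-estimates implies consistency of posterior distributions.

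The reverse implication fails; see Bahadur (1958), Schwartz (1965) and, for a recent example, Bariletto, Flores and Walker (2025). This asymmetry led Strasser to regard the Bayes method as the more promising one if consistency is wanted in many models.

We show that the asymmetry disappears when $Q$ is allowed to vary in an open set, however small. Both methods are then asked to find the parameter closest to $Q$ in the Kullback–Leibler sense. For a posterior the relevant submodel is the support of the prior, so we compare the methods in all closed submodels where the contrast is finite and its minimum is well separated. Theorem 2.4 states that either method is consistent in all these problems if and only if the other is. It also states that both are consistent exactly when Wald's argument, with Huber's scale factors, applies. Thus a condition on a single observation, long known to be sufficient, turns out to be necessary for each of the two methods.

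Theorem 2.6 gives the converse in a more concrete form. Suppose that maximum likelihood fails at $P_\theta$ because distant parameters attain exponentially large likelihood ratios. Then some posterior distribution fails in the same way under a distribution arbitrarily close to $P_\theta$, although $\theta$ remains the best parameter in the support of the prior. This applies even to models in which every reasonable posterior is consistent under $P_\theta$ itself.

Sufficient conditions for posterior consistency under misspecification were given by Berk (1966) and by Kleijn and van der Vaart (2006), among others. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) exhibited particular misspecified models in which the posterior fails. Their mechanism, that a mixture of many poor densities can fit better than the best single density, is used in one case of our proof.

The closest general result known to us is due to van Handel (2013). For a separable, uniformly bounded class of functions he showed that the Glivenko–Cantelli property under all distributions is equivalent to finite bracketing under all distributions, and to the absence of a Boolean σ-independent sequence. The Cantor scheme in Section 3 belongs to this line of ideas, which goes back to Rosenthal (1974) and Talagrand (1987). These works do not concern posteriors, and boundedness excludes the classical failures of maximum likelihood. Here the functions are unbounded and the set of sampling distributions may be an arbitrarily small open set.

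Two limitations should be kept in mind. First, the Bayes statement refers to all priors, and the priors which we construct are discrete and adapted to the model. We do not claim that any given prior fails. Second, the perturbed sampling distribution may be singular with respect to $\mu$. Example 2.7 shows that this cannot be avoided.

## 2. The results

Versions of the densities are fixed throughout. We write $Qf=\int f\,dQ$.

**Regularity conditions.**

(1) $(X,\mathscr A)$ is a standard Borel space, and $(\Theta,d)$ is a separable metric space with Borel σ-field $\mathscr B$.

(2) The function $(x,\theta)\mapsto h_\theta(x)$ is finite, nonnegative and $\mathscr A\otimes\mathscr B$-measurable.

Fix a measurable function $V:X\to[1,\infty)$. Let $\mathscr Q_V$ be the set of probability measures with $QV<\infty$, endowed with the weakest topology in which $Q\mapsto Q\psi$ is continuous for every measurable $\psi$ with $|\psi|\le V$. For $V=1$ this is the topology of setwise convergence, and every weakly open set is open. Other choices impose moment conditions. For example, if $X=\mathbb R$ and $V=1+|x|^p$, then balls in the Wasserstein distance of order $p$ are open.

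Put $L_n(\sigma)=\prod_{i\le n}h_\sigma(x_i)$. If $Q(h_\theta>0)=1$, put
$$
f_\sigma=\log\frac{h_\sigma}{h_\theta},\qquad \ell_n(\sigma)=\frac1n\sum_{i\le n}f_\sigma(x_i),\qquad K_Q(\theta,\sigma)=-Qf_\sigma .
$$
The contrast $K_Q(\theta,\sigma)\in(-\infty,\infty]$ is defined whenever $Qf_\sigma^+<\infty$.

**DEFINITION 2.1.** A *problem* is a triple $(Q,M,\theta)$ such that $M\subseteq\Theta$ is closed, $\theta\in M$, $Q(h_\theta>0)=1$, the contrast $K_Q(\theta,\cdot)$ is finite on $M$, and
$$
\inf\{K_Q(\theta,\sigma):\sigma\in M,\ d(\sigma,\theta)\ge\epsilon\}>0\qquad\text{for every }\epsilon>0 .
$$
The problem is *countable* if $M$ is countable. It is *separable* if there is a countable $M_0\subseteq M$ such that, $Q^{\mathbb N}$-a.e., $\sup_{M\cap G}L_n=\sup_{M_0\cap G}L_n$ for all $n$ and all open $G$.

Countable problems are separable. So are all problems if the densities are continuous in the parameter.

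**DEFINITION 2.2.** Measurable maps $T_n:X^n\to M$ form a sequence of *AML-estimates* in the problem $(Q,M,\theta)$ if
$$
\arctan\ell_n(T_n)-\sup_{\sigma\in M}\arctan\ell_n(\sigma)\to0\qquad Q^{\mathbb N}\text{-a.e.}
$$
The sequence is *consistent* if $d(T_n,\theta)\to0$ $Q^{\mathbb N}$-a.e.

This is Strasser's definition, with the contrast centred at $\theta$. Exact maximum likelihood estimates are AML-estimates. In a countable problem AML-estimates exist: take the first parameter which comes within $1/n$ of the supremum.

**Conditions on priors.** In a problem $(Q,M,\theta)$ we consider priors $\pi$ with $\pi(M)=1$ which satisfy the following.

(3) $\pi\{\sigma\in M:K_Q(\theta,\sigma)<\epsilon\}>0$ for every $\epsilon>0$.

(4) $\int L_n\,d\pi<\infty$ for all large $n$, $Q^{\mathbb N}$-a.e.

The posterior distribution is $F_{n,\mathbf x}(B)=\int_BL_n\,d\pi\big/\int L_n\,d\pi$. It is *consistent* if $F_{n,\mathbf x}\{\sigma:d(\sigma,\theta)\ge\epsilon\}\to0$ $Q^{\mathbb N}$-a.e. for every $\epsilon>0$.

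**DEFINITION 2.3.** A problem $(Q,M,\theta)$ satisfies *Wald's condition* if for every $\epsilon>0$ there are finitely many $Q$-integrable functions $u_1,\dots,u_m$ with $Qu_i<0$ and the following property. For each $\sigma\in M$ with $d(\sigma,\theta)\ge\epsilon$ there are an index $i$ and a number $t\ge1$ such that
$$
f_\sigma\le t\,u_i\qquad Q\text{-a.e.}
$$

If $\Theta$ is compact, the densities are continuous in the parameter and $|\log h_\sigma|\le V$, then Wald's argument verifies this condition with $t=1$ in every problem with $Q\in\mathscr Q_V$. If $\Theta=\mathbb R$ and $\log h_\sigma(x)$ is finite and concave in $\sigma$, the condition holds in every problem with at most two functions. These are the $f_\sigma$ belonging to the nearest points of $M$ at distance at least $\epsilon$ on either side of $\theta$.

We now state the main result.

**THEOREM 2.4.** *Assume* (1) *and* (2), *and let $\mathscr U\subseteq\mathscr Q_V$ be open. The following assertions about the problems $(Q,M,\theta)$ with $Q\in\mathscr U$ are equivalent.*

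(i) *Every problem satisfies Wald's condition.*

(ii) *In every separable problem, every sequence of AML-estimates is consistent.*

(iii) *In every countable problem, some sequence of AML-estimates is consistent.*

(iv) *In every problem, the posterior is consistent for every prior satisfying* (3) *and* (4).

(v) *In every countable problem, the posterior is consistent for every prior with support $M$ which has an atom at $\theta$ and satisfies* (4).

*If these assertions hold, the convergence in* (iv) *is exponentially fast.*

PROOF. See Section 3. The consequences of (i) follow by the classical arguments. The new part is that each of (iii) and (v) implies (i). □

In particular we obtain a converse to Theorem 2.5 of Strasser (1981).

**COROLLARY 2.5.** *Assume* (1) *and* (2), *with $d$ the variational distance. Let $\theta$ be such that $K_{P_\theta}(\theta,\cdot)$ is finite on $\Theta$ and the likelihood is separable under $P_\theta$. If* (v) *holds on some setwise open neighbourhood of $P_\theta$, then every sequence of AML-estimates in $\Theta$ is consistent under $P_\theta$.*

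PROOF. By Pinsker's inequality $(P_\theta,\Theta,\theta)$ is a problem. Apply (v) ⇒ (ii) with $V=1$. □

The next theorem locates the failure of the posterior when the failure of maximum likelihood is exponential. Here infinite contrasts are allowed.

**THEOREM 2.6.** *Assume* (1) *and* (2). *Let $Q\in\mathscr Q_V$ satisfy $Q(h_\theta>0)=1$, and let $C\subseteq\Theta$ be closed with $\inf_CK_Q(\theta,\cdot)>0$. Suppose that for some countable $C_0\subseteq C$,*
$$
Q^{\mathbb N}\Big\{\limsup_{n\to\infty}\ \sup_{\sigma\in C_0}\ell_n(\sigma)>0\Big\}>0 .
$$
*Then for every neighbourhood of $Q$ there are a distribution $Q'$ in it, a closed countable set $C'\subseteq C$, a prior $\pi$ with support $\{\theta\}\cup C'$ and a number $\delta>0$ such that*

(a) *$Q'(h_\theta>0)=1$, $\pi\{\theta\}>0$ and $\inf_{C'}K_{Q'}(\theta,\cdot)>0$;*

(b) *$Q'^{\mathbb N}$-a.e., the posterior is defined for all $n$, and $F_{n,\mathbf x}\{\theta\}\le e^{-\delta n}$ for infinitely many $n$.*

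PROOF. See Section 3. □

For instance, consider the mixtures $\frac12N(m,1)+\frac12N(m,s^2)$ of Kiefer and Wolfowitz (1956), with $\theta=(0,1)$, $Q=P_\theta$ and $C=\{s\le\frac12\}$. The likelihood is unbounded on $C$. Hence (a) and (b) hold for some $Q'$ arbitrarily close to $N(0,1)$ in any given Wasserstein distance of finite order.

The proofs do not use the normalization $\int h_\theta\,d\mu=1$. Both theorems therefore hold for minimum contrast estimates and the corresponding Gibbs posteriors. Moreover, replacing $h_\theta$ by $h_\theta^\beta$ with a fixed $\beta>0$ changes neither the problems nor assertion (i). So (iv) holds for one power of the likelihood if and only if it holds for all powers. This differs from the correctly specified case, where powers below one yield consistency under the prior mass condition alone (Walker and Hjort, 2001).

Finally, Theorem 2.4 does not extend to sets which are open only for the variational distance.

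**EXAMPLE 2.7.** Let $\mu$ be Lebesgue measure on $[0,1]$ plus counting measure on the negative integers. Let $\Theta=\{0,1,2,\dots\}$ be discrete, and let $h_0=1_{[0,1]}$. List as $B_1,B_2,\dots$ the unions of at most $m$ closed dyadic intervals of length $8^{-m}$, for $m=1,2,\dots$ in turn. Let $h_k=2$ on $B_k$ and $h_k=1/(2k)$ on the rest of $[0,1]$, and put the remaining mass, which is at least $\frac14$, at the point $-k$. Then $(P_0,\Theta,0)$ is a problem in which $\sup_k\ell_n(k)=\log2$ for all $n$. No sequence of AML-estimates is consistent.

Nevertheless, (iv) holds for all $Q$ which are not singular to $P_0$. Indeed, take a problem $(Q,M,\theta)$ in which $M$ has at least two points. Then $Q$ is carried by $[0,1]$, where $h_\theta\ge c>0$. Choose a set $E$ with $Q(E)>0$ on which $Q$ has a bounded Lebesgue density, so that $\epsilon_k=Q(h_k\mid E)\to0$. Given which observations fall into $E$, say $N$ of them, the expectation of $L_n(k)/L_n(\theta)$ is at most $(2/c)^n\epsilon_k^N$. For a suitable $k_0$, therefore, the integral of $\sum_{k>k_0}\pi\{k\}L_n(k)/L_n(\theta)$ over $\{N\ge nQ(E)/2\}$ is at most $2^{-n}$. Hence this sum tends to zero a.e. The finitely many other terms with $k\ne\theta$ tend to zero by the strong law, and (3) gives $\pi\{\theta\}>0$.

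## 3. Proofs

Fix $Q$. Unless another measure is named, "integrable" and "a.e." refer to $Q$, and a set is called *positive* if it has positive $Q$-measure. We discard null sets from $X$ when convenient; in particular we assume $h_\theta>0$ everywhere. Give $X$ a Polish topology which generates $\mathscr A$. Every positive set then contains compact positive sets of arbitrarily small diameter.

Let $\mathscr R$ be the convex set of probability measures with a bounded $Q$-density. Write $S_nf=\sum_{i\le n}f(x_i)$.

The plan is as follows. If Wald's condition fails, small changes of $Q$ make distant parameters look as good as $\theta$ (Lemma 3.1). After rescaling, the log-likelihood ratios of these parameters oscillate, have high peaks, have deep troughs, or converge to a nonzero function with mean zero. In each case we construct a failing posterior (Lemmas 3.4 and 3.5).

**LEMMA 3.1.** *Let $\mathscr F$ be a family of integrable functions. Suppose that there are a finite set $\Psi$ of integrable functions and $\epsilon>0$ such that no pair $(R,f)\in\mathscr R\times\mathscr F$ satisfies*
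$$
|R\psi-Q\psi|<\epsilon\quad(\psi\in\Psi),\qquad Rf>-\epsilon. \tag{5}
$$
*Then there are finitely many integrable $u_i$ with $Qu_i<0$ such that each $f\in\mathscr F$ satisfies $f\le tu_i$ a.e. for some $i$ and some $t\ge1$.*

PROOF. Let $T$ be the vector with components $\psi-Q\psi$, $\psi\in\Psi$, and fix $f\in\mathscr F$. The convex set $\{(RT,Rf):R\in\mathscr R\}$ is disjoint from the open convex set $\{(y,z):|y|_\infty<\epsilon,\ z>-\epsilon\}$. Separating them gives $(a,s)\ne0$ with $s\ge0$ and
$$
s\,Rf-a\cdot RT\le-\epsilon(s+|a|_1)\qquad(R\in\mathscr R).
$$
The choice $R=Q$ excludes $s=0$, so we may take $s=1$. As $R$ is arbitrary, it follows that $f\le t(a'\cdot T-\epsilon)$ a.e., where $t=1+|a|_1$ and $a'=a/t$.

Choose $\rho>0$ with $\rho\,Q|T|_\infty<\epsilon$, and a finite $\rho$-net $(a_i)$ of the unit ball for $|\cdot|_1$. The functions $u_i=a_i\cdot T+\rho|T|_\infty-\epsilon$ have the required properties. □

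We shall work with families indexed by a set which carries an ultrafilter. "For most $\alpha$" means "for all $\alpha$ in some member of the ultrafilter", and limits in $\alpha$ are taken along the ultrafilter. For $R_\alpha\in\mathscr R$ we write $R_\alpha\to Q$ if $R_\alpha\psi\to Q\psi$ for every integrable $\psi$.

Sets $E_\alpha$ are said to *meet* a set $U$ if $Q(E_\alpha\cap U)>0$ for most $\alpha$. Otherwise they *avoid* $U$. Measurable functions $g_\alpha:X\to[-\infty,\infty)$ are *bounded above* if they have a *majorant*, that is, an integrable $u$ such that $g_\alpha\le u$ a.e. for most $\alpha$. If they have none, then for every integrable $u$ the set $\{g_\alpha>u\}$ is positive for most $\alpha$. Boundedness below is defined in the same way.

**LEMMA 3.2.** (a) *If $R_\alpha\to Q$ and $R_\alpha|g_\alpha|\le1$, there is an integrable $\psi_0\ge1$ such that*
$$
\text{the sets }\{|g_\alpha|\le\psi_0\}\text{ meet every positive set.} \tag{6}
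$$

(b) *Assume* (6), *and let the $g_\alpha$ be bounded above. Then the essential infimum $\overline g$ of their majorants is integrable. For every $w>0$ the sets $\{|g_\alpha-\overline g|\le w\}$ meet every positive set. Moreover, $R_\alpha(g_\alpha-\overline g)^+\to0$ whenever $R_\alpha\to Q$.*

*If the $g_\alpha$ are bounded below, the corresponding statements hold for the essential supremum $\underline g$ of their minorants.*

PROOF. (a) For $m\ge1$ let $N_m$ be the essential union of the sets avoided by $\{|g_\alpha|\le m\}$. Finite unions of avoided sets are avoided, so $N_m$ is an increasing union of such sets $U$. For each of them,
$$
Q(U)=\lim R_\alpha(U)\le\lim R_\alpha(|g_\alpha|>m).
$$
Summing over finitely many $m$ at a time gives $\sum_mQ(N_m)\le1$. Hence $\psi_0(x)=\min\{m:x\notin N_m\}\le1+\sum_m1_{N_m}(x)$ is integrable. Any positive set has a positive subset on which $\psi_0$ equals some $m$. This subset is disjoint from $N_m$, and (6) follows.

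(b) The minimum of two majorants is a majorant, and by (6) every majorant is at least $-\psi_0$ a.e. So $\overline g$ is integrable, and there are majorants $u_j\downarrow\overline g$. The last assertion follows from $\lim R_\alpha(g_\alpha-\overline g)^+\le Q(u_j-\overline g)$.

Given a positive set $U$, choose $j$ such that $U'=U\cap\{u_j\le\overline g+w\}$ is positive. If the sets $\{g_\alpha\ge\overline g-w\}$ avoided $U'$, the function equal to $\overline g-w$ on $U'$ and to $u_j$ elsewhere would be a majorant. This is impossible, so $\{|g_\alpha-\overline g|\le w\}$ meets $U'$. The proof for $\underline g$ is symmetric. □

Call a sequence $(f_k)$ *misleading under $Q'$* if $Q'f_k^+<\infty$ for all $k$, $\sup_kQ'f_k<0$, and there are $\delta>0$ and weights $\pi_k>0$ with $\sum\pi_k<1$ such that, $Q'^{\mathbb N}$-a.e.,
$$
Z_n=\sum_k\pi_k\exp(S_nf_k)
$$
is finite for all $n$ and at least $e^{\delta n}$ for infinitely many $n$.

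**LEMMA 3.3.** *Let $f_k=b_kg_k$ with constants $b_k\ge1$. Assume that $Q'f_k^+<\infty$, $\sup_kQ'f_k<0$, and $\sup_kg_k<\infty$ $Q'$-a.e. Let $I_1,I_2,\dots$ be a partition of $\mathbb N$ into finite blocks, and put*
$$
Y_{j,n}=\frac1{|I_j|}\sum_{k\in I_j}\exp\{b_k(S_ng_k-j)\}.
$$
*Then $(f_k)$ is misleading under $Q'$ if, for some $\delta>0$,*
$$
\liminf_{j\to\infty}\ Q'^{\mathbb N}\{Y_{j,n}\ge e^{j+\delta n}\text{ for some }n\}>0. \tag{7}
$$

PROOF. Put $\pi_k=2^{-j}e^{-jb_k}/|I_j|$ for $k\in I_j$, so that $Z_n=\sum_j2^{-j}Y_{j,n}$. For fixed $n$ we have $Y_{j,n}\le1$ for all large $j$, almost surely. Thus $Z_n$ is finite.

By (7), $\sup_ne^{-\delta n}Z_n\ge(e/2)^j$ with a probability which is bounded away from zero as $j\to\infty$. Hence $\limsup_ne^{-\delta n}Z_n=\infty$ with positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage zero-one law. □

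The next lemma contains the main construction.

**LEMMA 3.4.** *Let the $g_\alpha$ have integrable positive parts and satisfy* (6). *Let $b_\alpha\ge1$ and $Q_0\in\mathscr R$. Assume:*

(A) *if the $g_\alpha$ are bounded above, then $Q_0\overline g\ge0$ and $\{\overline g>0\}$ is positive;*

(B) *if they are bounded below, then $Q_0\underline g\le0$ and $\{\underline g<0\}$ is positive;*

(C) *if they are bounded on both sides, then $\{\underline g<\overline g\}$ is positive.*

*Let $\Psi$ be a finite set of integrable functions, let $\eta>0$, and let $D_1,D_2,\dots$ be members of the ultrafilter. Then there are a probability measure $Q'$ and indices $\alpha_k\in D_k$ such that $(b_{\alpha_k}g_{\alpha_k})$ is misleading under $Q'$ and*
$$
Q'|\psi|<\infty,\qquad|Q'\psi-Q_0\psi|<\eta\qquad(\psi\in\Psi). \tag{8}
$$
*If the $g_\alpha$ are integrable, then the $g_{\alpha_k}$ are $Q'$-integrable.*

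PROOF. Write $g_k=g_{\alpha_k}$ and $b_k=b_{\alpha_k}$. We verify the hypotheses of Lemma 3.3. Since $b_k\ge1$, the condition on the means follows from $\sup_kQ'g_k<0$.

*Step 1: finite skeletons.* Let $R\in\mathscr R$ satisfy $|R\psi-Q_0\psi|<\eta/4$ for $\psi\in\Psi$, and let $g$ be integrable. Approximation by simple functions gives finitely many positive sets $B_l$, on which $g$ and all $\psi\in\Psi$ are bounded, and a probability vector $(p_l)$ with the following property. For every choice of points $e_l\in B_l$,
$$
\Big|\sum_lp_l\psi(e_l)-Q_0\psi\Big|<\eta/2\qquad(\psi\in\Psi), \tag{9}
$$
and $\sum_lp_lg(e_l)$ is within a prescribed distance of $Rg$.

If the $g_\alpha$ are bounded above, take $g=\overline g$, and let $R$ be a mixture of $Q_0$ with a small amount of $Q(\cdot\mid\overline g>0)$. Then $R\overline g>0$ by (A). Choose $y_l$ in the essential range of $\overline g$ on $B_l$. With a fine enough approximation, $\sum p_ly_l>0$. We call this an *upper skeleton*. Given $w>0$, we may replace $B_l$ by the positive set $B_l\cap\{|\overline g-y_l|\le w/2\}$. Lemma 3.2 then shows that
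$$
\{|g_\alpha-y_l|\le w\}\text{ meets every positive subset of }B_l. \tag{10}
$$
If the $g_\alpha$ are bounded below, (B) gives in the same way a *lower skeleton*, with $\sum p_ly_l<0$.

*Step 2: the $g_\alpha$ are bounded on both sides.* Take an upper skeleton $(p_l^+,B_l^+,y_l^+)$ and a lower skeleton $(p_l^-,B_l^-,y_l^-)$. By (C) there is a positive set $B$ on which all $\psi\in\Psi$ are bounded and $\overline g-\underline g$ is bounded away from zero. Choose $(z_0,z_1)$ in the essential range of $(\underline g,\overline g)$ on $B$. Then $z_0<z_1$, and therefore
$$
\gamma=\log\frac{e^{z_0}+e^{z_1}}2-\frac{z_0+z_1}2>0 .
$$
For every sufficiently small $r>0$ there is $t\in[0,1]$ such that
$$
(1-r)\Big[(1-t)\sum p_l^+y_l^++t\sum p_l^-y_l^-\Big]+r\,\frac{z_0+z_1}2=-\frac{r\gamma}2. \tag{11}
$$
Fix such an $r$, so small that (8) holds for every measure
$$
Q'=(1-r)\Big[(1-t)\sum p_l^+\delta_{e_l^+}+t\sum p_l^-\delta_{e_l^-}\Big]+r\nu
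$$
with $e_l^\pm\in B_l^\pm$ and $\nu$ a probability measure on $B$. This is possible by (9). Put $w=r\gamma/4$ and shrink the sets $B_l^\pm$ so that (10) holds. Likewise shrink $B$ so that both $\{|g_\alpha-z_0|\le w\}$ and $\{|g_\alpha-z_1|\le w\}$ meet each of its positive subsets.

We choose the indices recursively. Before stage $k$ we have a positive subset of each $B_l^\pm$, and positive sets $B_s\subseteq B$ for $s\in\{0,1\}^{k-1}$. As these are finitely many, a single $\alpha_k\in D_k$ allows all of the following choices. Replace the current subset of $B_l^\pm$ by a compact positive subset on which $|g_k-y_l^\pm|\le w$. Inside each $B_s$ choose compact positive sets $B_{s0}$ and $B_{s1}$ of diameter at most $1/k$, on which $|g_k-z_0|\le w$ and $|g_k-z_1|\le w$, respectively.

By compactness we obtain points $e_l^\pm$ and a continuous map $e:\{0,1\}^{\mathbb N}\to B$ such that
$$
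|g_k(e_l^\pm)-y_l^\pm|\le w,\qquad|g_k(e(\omega))-z_{\omega_k}|\le w\qquad\text{for all }k .
$$
Let $\nu$ be the image of fair coin tossing under $e$. This defines $Q'$. The $g_k$ are uniformly bounded $Q'$-a.e., and (11) gives $Q'g_k\le-r\gamma/4$.

Generate the $i$th observation by drawing a label, which selects an atom or the component $\nu$, and in the latter case a coin sequence $\omega^i$. Put $\zeta_i=y_l^\pm$ for the label of $e_l^\pm$, and $\zeta_i=\log\frac12(e^{z_0}+e^{z_1})$ for the label of $\nu$. By (11), $\zeta_i-w$ has expectation $r\gamma/4$, which we denote by $3\delta$.

For fixed $n$ and given labels, the vectors $(\omega_k^i)_i$ are independent and identically distributed in $k$. The strong law gives, for every $k_0$,
$$
\liminf_{N\to\infty}\frac1N\sum_{k=k_0+1}^{k_0+N}\exp(S_ng_k)\ \ge\ \exp\sum_{i\le n}(\zeta_i-w)\qquad\text{almost surely.}
$$
Given $j$, choose $n$ so large that $e^{2\delta n-j}-1\ge e^{j+\delta n}$ and that the right side exceeds $e^{2\delta n}$ with probability at least $\frac34$. Then choose the next block $I_j$ so long that the average of $\exp(S_ng_k)$ over $I_j$ exceeds $e^{2\delta n}$ with probability at least $\frac12$. Since $e^{bx}\ge e^x-1$ for $b\ge1$ and all real $x$, we have $Y_{j,n}\ge e^{2\delta n-j}-1$ on this event. This proves (7).

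*Step 3: the $g_\alpha$ are unbounded on at least one side.* Enlarge $\psi_0$ so that $\psi_0\ge|\psi|$ for $\psi\in\Psi$. We use a system $(p_l,B_l)$ satisfying (9), and intervals $J_l\subseteq[-H,H]$, such that $\{g_\alpha\in J_l\}$ meets every positive subset of $B_l$. Put $m^-=\sum p_l\inf J_l$ and $m^+=\sum p_l\sup J_l$. The system and two numbers $s^+,s^-\ge0$ are chosen as follows.

- If the $g_\alpha$ are bounded below only, take a lower skeleton and $J_l=[y_l-w,y_l+w]$, with $w$ so small that $m^+<0$. Put $s^+=|m^+|/2$ and $s^-=0$.
- If they are bounded on neither side, apply Step 1 with $R=Q_0$ and $g=\psi_0$. Let $H$ bound $\psi_0$ on the $B_l$, and take $J_l=[-H,H]$, as (6) permits. Put $s^+=1$ and $s^-=2H+4$.
- If they are bounded above only, take an upper skeleton and $J_l=[y_l-w,y_l+w]$, with $w$ so small that $m^->0$. Put $s^+=0$ and $s^-=2H+4$.

In each case $m^++s^+-s^-/2<0$. Let $A\ge8$ be a large number, and put $\rho=(s^++s^-)/A$.

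We construct a discrete measure. It has *base atoms* of masses $p_l$, and at stage $k$ it receives a *peak* if $s^+>0$ and a *trough* if $s^->0$. During the construction each atom is represented by a positive set, which shrinks from stage to stage. The base atoms start with the sets $B_l$.

Let $g_i^*=|g_i|$ if $g_i$ is integrable, and $g_i^*=g_i^+$ otherwise. At stage $k$ put
$$
v_k=A2^k\Big(\psi_0+\sum_{i<k}(g_i^*+a_i^+)\Big),
$$
where the numbers $a_i^+$ come from the earlier stages, and $a_i^+=0$ if $s^+=0$. The function $v_k$ is integrable. Hence a single $\alpha_k\in D_k$ allows all of the following choices, in which every new set is compact and positive.

- Shrink the set of base atom $l$ so that $g_k\in J_l$ on it.
- Shrink the set of every earlier peak or trough so that $|g_k|\le\psi_0$ on it.
- If $s^+>0$, the set $\{g_k>v_k\}$ is positive. Choose $a_k^+$ and a set on which $v_k\le a_k^+$ and $a_k^+/2\le g_k\le a_k^+$. It represents a new peak of mass $s^+/a_k^+$.
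- If $s^->0$, the set $\{g_k<-v_k\}$ is positive. If possible, choose $a_k^-$ and a set on which $v_k\le a_k^-$ and $-a_k^-\le g_k\le-a_k^-/2$. Otherwise $\{g_k=-\infty\}$ is positive, and we choose $a_k^-\ge a_k^+$ and a set on which $v_k\le a_k^-$ and $g_k=-\infty$. The set represents a new trough of mass $s^-/a_k^-$.

Place each atom at a point in the intersection of its decreasing compact sets. Let $Q''$ be the resulting measure and $Q'$ its normalization.

The integral of $v_k$ over the atoms created at stage $k$ is at most $s^++s^-$. By the definition of $v_k$ this has two consequences.

(12) All peaks and troughs together contribute at most $\rho$ to $Q''\psi_0$.

(13) Those created at stages other than $k$ contribute at most $\rho$ to each of $Q''g_k^*$ and $Q''\min(g_k^-,a_k^+)$.

For the earlier stages in (13) we have used $|g_k|\le\psi_0$. In particular,
$$
1\le Q''(X)\le1+\rho,\qquad Q''g_k\le m^++s^+-s^-/2+\rho .
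$$
Fix $A$ so large that $\rho\le1$, that the last bound is negative, that $\rho<m^-$ in the case $s^+=0$, and that (9) and (12) imply (8). None of these requirements depends on the choices made in the construction.

Then $\sup_kQ'g_k<0$. By (13), $g_k^+$ is $Q'$-integrable, and so is $g_k$ if it is $Q$-integrable. Also $\sup_kg_k<\infty$ at every atom. It remains to prove (7) with $I_k=\{k\}$. For this it suffices that $S_ng_k\ge2k+\delta n$ for some $n$, with probability bounded away from zero. Again we generate the observations through the labels of the atoms.

Suppose first that $s^+>0$. Put $a=a_k^+$, $H'=H+s^++s^-+1$ and $n=\lfloor a/(8H')\rfloor$. By (13) and the choice of the trough, $Q'\min(g_k^-,a)\le H'$. Let $W=S_n\min(g_k^-,a)$, and let $q$ be the $Q'$-probability of the $k$th peak. Then $nq\le\frac18$, so this peak is observed by time $n$ with probability at least $1-e^{-nq}\ge\frac34nq$.

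By independence and Markov's inequality, the probability that the $i$th observation is this peak and $W>a/4$ is at most $q\cdot4nH'/a\le q/2$. Therefore, with probability at least $nq/4$, the peak is observed and $W\le a/4$. On this event no term of $W$ is truncated. Since $a\ge8\cdot2^k$, we get
$$
S_ng_k\ge a/2-a/4\ge2k+n .
$$
As $nq\to s^+/(8H'Q''(X))>0$ for $k\to\infty$, (7) holds with $\delta=1$.

Suppose next that $s^+=0$. Let $\zeta$ equal $\inf J_l$ at base atom $l$, and $-\psi_0$ at every trough. By (12) it is $Q'$-integrable, with mean at least $(m^--\rho)/Q''(X)>0$. Denote this mean by $3\delta$. We have $g_k\ge\zeta$ except at the troughs of stages $k,k+1,\dots$, whose total mass is at most $\rho2^{1-k}$. With probability tending to one, none of them is observed by time $n=k^2$, and $S_ng_k\ge2\delta n\ge2k+\delta n$. So (7) holds in this case too. □

**LEMMA 3.5.** *Let $Q\in\mathscr Q_V$ satisfy $Q(h_\theta>0)=1$, and let $C\subseteq\Theta$ be closed with $K_Q(\theta,\cdot)\ge c>0$ on $C$. Let $\sigma_\alpha\in C$ and $R_\alpha\to Q$ be such that $f_\alpha=f_{\sigma_\alpha}$ is $R_\alpha$-integrable and*
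$$
\lambda=\lim R_\alpha f_\alpha\ge0 .
$$
*Assume that $\lambda>0$ or that $K_Q(\theta,\cdot)$ is finite on $C$. Then every neighbourhood of $Q$ contains a distribution $Q'$ for which there are $\theta'\in\{\theta\}\cup C$ and $\sigma_1,\sigma_2,\dots\in C$ such that*

(a) *the closure $C'$ of $\{\sigma_k\}$ is countable and does not contain $\theta'$;*

(b) *$Q'(h_{\theta'}>0)=1$ and $\inf_{C'}K_{Q'}(\theta',\cdot)>0$;*

(c) *the sequence $\log(h_{\sigma_k}/h_{\theta'})$ is misleading under $Q'$.*

*If $\lambda>0$, then $\theta'=\theta$. If $K_Q(\theta,\cdot)$ is finite on $C$, then $K_{Q'}(\theta',\cdot)$ is finite on $C'$.*

PROOF. Choose $\eta\in(0,c/8]$ and a finite set $\Psi\ni V$ of integrable functions such that the given neighbourhood contains every $Q'$ with $|Q'\psi-Q\psi|<2\eta$ for all $\psi\in\Psi$. If $\sigma_\alpha$ has a limit $\sigma_\infty$, then $\sigma_\infty\in C$. In this case add $f_\infty=f_{\sigma_\infty}$ to $\Psi$ if it is integrable. Otherwise add a truncation $\max(f_\infty,-N)$ with $Q$-mean below $-c/2$.

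For any $\theta'$ which is not the limit of $\sigma_\alpha$, we can secure (a) by choosing $\sigma_k=\sigma_{\alpha_k}$ with $\alpha_k$ in suitable members $D_k$ of the ultrafilter. If $\sigma_\infty$ exists, let
$$
D_k=\{\alpha:d(\sigma_\alpha,\sigma_\infty)<d(\theta',\sigma_\infty)/(2k)\}.
$$
Then $C'=\{\sigma_k\}\cup\{\sigma_\infty\}$. If no limit exists, separability gives an open cover $G_1\ni\theta',G_2,\dots$ of $\Theta$ such that, for each $j$, $\sigma_\alpha\notin G_j$ for most $\alpha$. Let $D_k=\{\alpha:\sigma_\alpha\notin G_1\cup\dots\cup G_k\}$. Then $C'=\{\sigma_k\}$.

If $f_\alpha$ is integrable and $R_\alpha f_\alpha>1$, mix $R_\alpha$ with $Q$ so that $R_\alpha f_\alpha=1$. This preserves the hypotheses, including $\lambda>0$ if it held. Put
$$
b_\alpha=\max(1,R_\alpha|f_\alpha|),\qquad g_\alpha=f_\alpha/b_\alpha .
$$
By Lemma 3.2, (6) holds. If the $g_\alpha$ are bounded above, then
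$$
Q\overline g\ge\lim R_\alpha g_\alpha\ge0. \tag{14}
$$
If they are bounded below, then
$$
Q\underline g\le\lim Qg_\alpha\le-c\lim b_\alpha^{-1}\le0. \tag{15}
$$
In the latter case $\underline g$ does not vanish a.e. Otherwise (15) would give $b_\alpha\to\infty$, and Lemma 3.2 would give $R_\alpha g_\alpha^-\to0$. Since most $f_\alpha$ are integrable here, we would get $1=R_\alpha|g_\alpha|\le b_\alpha^{-1}+2R_\alpha g_\alpha^-\to0$. Thus (B) holds with $Q_0=Q$. We distinguish three cases.

*Case 1:* (A) *and* (C) *also hold with $Q_0=Q$.* Take $\theta'=\theta$ and apply Lemma 3.4. If $\sigma_\infty$ exists, the choice of $\Psi$ gives $Q'f_\infty<0$, with a finite value if $f_\infty$ is integrable. All assertions follow.

*Case 2:* (C) *fails.* Then the $g_\alpha$ are bounded on both sides, and $\underline g$ and $\overline g$ agree a.e. with a function $g$ which does not vanish a.e. By (14) and (15), $Qg=0$ and $b_\alpha\to\infty$. By Lemma 3.2, $Q|g_\alpha-g|\to0$. Take $\theta'=\theta$ and $Q'=Q$.

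A nondegenerate random walk with mean zero is almost surely unbounded above (Chung and Fuchs, 1951). So there are $n_k$ such that $\max_{n\le n_k}S_ng\ge k+2$ with probability at least $\frac34$. Choose $\alpha_k\in D_k$ with
$$
b_k\ge k+n_k,\qquad Q|g_k-g|\le2^{-k-1}/n_k .
$$
Then $g_k\to g$ a.e. By Markov's inequality, with probability at least $\frac12$ there is $n\le n_k$ with $S_ng_k\ge k+1$, and hence $b_k(S_ng_k-k)\ge k+n$. Lemma 3.3 with $I_k=\{k\}$ gives (c), and (b) holds by hypothesis.

*Case 3:* (A) *fails with $Q_0=Q$.* By (14), the $g_\alpha$ are bounded above and $\overline g=0$ a.e. Then $R_\alpha g_\alpha^+\to0$, and (14) gives $R_\alpha|g_\alpha|\to0$. Hence $b_\alpha=1$ for most $\alpha$, and $\lambda=0$. By assumption, therefore, all $f_\sigma$ with $\sigma\in C$ are integrable. In this case we change the reference parameter.

Choose an index $\beta$ such that

- $|R_\beta\psi-Q\psi|<\eta$ for $\psi\in\Psi$;
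- $|R_\beta f_\beta|<c/4$;
- $R_\beta\underline g<-c/2$, if the $g_\alpha$ are bounded below.

The last requirement can be met because (15) now gives $Q\underline g\le-c$. Put $\theta'=\sigma_\beta$. If $\sigma_\infty$ exists, then $R_\beta f_\infty<-c+\eta$, so $\theta'\ne\sigma_\infty$. Let $Q_0$ be the mixture of $R_\beta$ and $Q$ for which $Q_0f_\beta=-c/4$.

Discard the null set where $h_{\theta'}=0$, and consider the integrable functions
$$
g'_\alpha=f_\alpha-f_\beta=\log(h_{\sigma_\alpha}/h_{\theta'}).
$$
They satisfy (6) with $\psi_0+|f_\beta|$. They are bounded above, with upper envelope $-f_\beta$, whose $Q_0$-mean is $c/4$. If they are bounded below, their lower envelope is $\underline g-f_\beta$, whose $Q_0$-mean is less than $-c/4$. So (A), (B) and (C) hold for $(g'_\alpha)$ and $Q_0$.

Apply Lemma 3.4 with all scale factors equal to one, and with $\Psi\cup\{f_\beta\}$ in place of $\Psi$. The resulting $Q'$ lies in the given neighbourhood, and (c) holds. If $\sigma_\infty$ exists, then
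$$
-\infty<Q'(f_\infty-f_\beta)\le(-c+2\eta)+(c/4+\eta)<0 .
$$
This gives (b) and the finiteness of the contrast on $C'$. □

The conclusions of Lemma 3.5 have the following consequence. Give $\sigma_k$ the prior mass $\pi_k$ from the definition of a misleading sequence, adding the masses of repeated points. Give the remaining mass to $\theta'$. This prior has support $M'=\{\theta'\}\cup C'$, in which $\theta'$ is isolated. Almost surely under $Q'$ its marginal likelihoods are finite and positive, and for infinitely many $n$
$$
F_{n,\mathbf x}\{\theta'\}\le\frac1{Z_n}\le e^{-\delta n},\qquad\sup_{\sigma\in C'}\frac{L_n(\sigma)}{L_n(\theta')}\ge Z_n\ge e^{\delta n}. \tag{16}
$$

PROOF OF THEOREM 2.4. Assume (i). Fix a problem and $\epsilon>0$, and put $C=\{\sigma\in M:d(\sigma,\theta)\ge\epsilon\}$. Take the functions $u_i$ of Definition 2.3 and $\delta>0$ with $Qu_i<-\delta$ for all $i$. Almost surely the event $E_n=\{\max_iS_nu_i\le-n\delta\}$ occurs for all large $n$. Since the scale factors are at least one,
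$$
Q^n\big(E_n\cap\{\ell_n(\sigma)>-\delta\}\big)=0\qquad(\sigma\in C). \tag{17}
$$
In a separable problem it follows that eventually $\ell_n(\sigma)\le-\delta$ for all $\sigma\in M$ with $d(\sigma,\theta)>\epsilon$. On the other hand $\ell_n(\theta)=0$, so AML-estimates satisfy $\liminf\ell_n(T_n)\ge0$. This proves (ii).

For a prior $\pi$, (17) and Fubini's theorem give $\int_Ce^{n\ell_n}\,d\pi\le e^{-n\delta}$ for all large $n$, almost surely. By (3), the strong law, Fubini's theorem and Fatou's lemma, $e^{n\delta/2}\int e^{n\ell_n}\,d\pi\to\infty$ almost surely. Hence eventually $F_{n,\mathbf x}(C)\le e^{-n\delta/2}$. This proves (iv) with exponential speed.

The implications (ii) ⇒ (iii) and (iv) ⇒ (v) are immediate. It remains to show that both (iii) and (v) fail if (i) does.

Let $(Q,M,\theta)$ with $Q\in\mathscr U$ violate Wald's condition for some $\epsilon_0>0$, and put $C=\{\sigma\in M:d(\sigma,\theta)\ge\epsilon_0\}$. By Lemma 3.1, for every pair $\alpha=(\Psi,\epsilon)$ there are $R_\alpha\in\mathscr R$ and $\sigma_\alpha\in C$ such that $(R_\alpha,f_{\sigma_\alpha})$ satisfies (5). Direct these pairs by increasing $\Psi$ and decreasing $\epsilon$, and take an ultrafilter containing all tails. Then $R_\alpha\to Q$ and $\lim R_\alpha f_{\sigma_\alpha}\ge0$.

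Lemma 3.5, applied with the neighbourhood $\mathscr U$, yields a countable problem $(Q',M',\theta')$ with $Q'\in\mathscr U$ and a prior for which (16) holds. The first part of (16) contradicts (v). By the second part, every sequence of AML-estimates lies in $C'$ infinitely often, which contradicts (iii). □

PROOF OF THEOREM 2.6. Choose $\lambda_0>0$ such that $\limsup_n\sup_{C_0}\ell_n>2\lambda_0$ with positive probability. Let $\Psi$ be a finite set of real-valued integrable functions, and let $0<\epsilon<\lambda_0$.

For each $\sigma\in C_0$, partition $\{f_\sigma>-\infty\}$ into countably many measurable cells on which $f_\sigma$ and all $\psi\in\Psi$ oscillate by less than $\epsilon/2$. Almost surely no observation falls into a null cell of any of these partitions, and $n^{-1}S_n\psi\to Q\psi$ for all $\psi\in\Psi$. So there are a sample $x_1,\dots,x_n$ and a parameter $\sigma\in C_0$ such that
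$$
\ell_n(\sigma)>2\lambda_0,\qquad|n^{-1}S_n\psi-Q\psi|<\epsilon/2\quad(\psi\in\Psi),
$$
and each $x_i$ lies in a positive cell $U_i$ of the partition belonging to $\sigma$.

The measure $R=n^{-1}\sum_iQ(\cdot\mid U_i)$ belongs to $\mathscr R$. It satisfies $R|f_\sigma|<\infty$, $Rf_\sigma>\lambda_0$, and $|R\psi-Q\psi|<\epsilon$ for $\psi\in\Psi$. Indexing these pairs $(R,\sigma)$ by $(\Psi,\epsilon)$ as before, we obtain the hypotheses of Lemma 3.5 with $\lambda>0$. Hence $\theta'=\theta$, and the assertions follow from that lemma and (16). □
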